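\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\y}{\ensuremath{\mathbf{y}}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{One Stage Is Not Enough for Optimal Zero-Error Group Testing with $s\ge 2$ Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing, $s$ defective elements among $t$ have to be identified by tests on subsets. We consider noiseless tests, zero error probability and a known fixed $s$. An algorithm is optimal if it makes $s\log_2t(1+o(1))$ tests in the worst case. Vorobyev gave an optimal 5-stage algorithm for $s=3$ and conjectured that no optimal 1-stage algorithm exists for $3\le s\le10$. We prove this conjecture, so one stage is optimal only for $s=1$. Asymptotically, a non-adaptive algorithm needs at least $3.227\log_2t$ tests for $s=3$ and at least $1.13\,s\log_2t$ tests for every $s\ge4$. For $s=2$ we raise the constant $2.0008$ of Coppersmith and Shearer to $2.0044$. We also bound what the first stage of any optimal algorithm can achieve. For $s\ge11$, some outcome leaves polynomially many candidate sets. For $s\ge27$, some outcome leaves a hypergraph of candidates with a large dense part. Hence the sparse first stage that works for 3 defectives has no analogue for $s\ge27$.
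\end{abstract}

\section{Introduction}\label{sec::intro}

Group testing goes back to Dorfman~\cite{dorfman}. A population of $t$ elements contains exactly $s$ defectives, and a test tells whether a chosen subset contains at least one of them. A $p$-stage algorithm performs its tests in $p$ batches, each of which may depend on the results of the earlier ones. Algorithms with one stage are called \textit{non-adaptive}. Throughout the paper the tests are noiseless, the answer must always be correct, $s$ is known and fixed, and $t\to\infty$.

Write $N_p(t,s)$ for the smallest worst-case number of tests of a $p$-stage algorithm, and put
$$
C_p(s)=\varlimsup_{t\to\infty}\frac{N_p(t,s)}{\log_2t}.
$$
Counting the outcomes gives $C_p(s)\ge s$, and fully adaptive search attains this constant. So we call an algorithm \textit{optimal} if it makes $s\log_2t(1+o(1))$ tests in the worst case.

Vorobyev~\cite{v2020} proved that $C_5(3)=3$. His paper raises three questions about how far this result can be improved.
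\begin{enumerate}
\item Can the number of stages be reduced to one? He expects that it cannot, namely that $C_1(s)>s$ for $3\le s\le10$.
\item Can the first stage of an optimal algorithm leave only a bounded number of candidate sets? He suggests that this costs too many tests, and asks only for a sparse hypergraph of candidates.
\item Does the approach through a sparse hypergraph extend to larger $s$?
\end{enumerate}

We answer the first question completely. Theorems~\ref{th::2}--\ref{th::s} give $C_1(s)>s$ for every $s\ge2$, with the constants shown in Table~\ref{tab::main}. These bounds also hold with the lower limit in place of the upper one. Theorem~\ref{th::first} gives a negative answer to the second question for $s\ge11$ and to the third one for $s\ge27$. For smaller $s$ we do not settle these two questions.

\begin{table}[t]
\caption{Lower bounds on $C_1(s)$. A star marks a value that follows from known bounds on cancellative families.}\label{tab::main}
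\centering
\begin{tabular}{c|ccccc}
\hline
$s$&2&3&4&5&6\\
earlier&2.0008&$3.106^*$&4&$5.01^*$&6\\
new&2.0044&3.227&4.53&5.79&7.23\\
\hline
$s$&7&8&9&10&11\\
earlier&7&8&9&10&11.6\\
new&9.15&10.94&12.61&14.90&17.15\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

The standard lower bound on $C_1(s)$ comes from the recurrence of D'yachkov and Rykov~\cite{dr}, extended to list-decoding superimposed codes. It grows as $s^2/(4\log_2s)$, but it exceeds $s$ only for $s\ge11$; see~\cite[Section~2.2.2]{lectures}. For $s=2$ the problem is that of strongly union-free families~\cite{ff}. Coppersmith and Shearer~\cite{cs} showed that such a family on $N$ points has at most $2^{(0.4998+o(1))N}$ members. Our Theorem~\ref{th::2} replaces $0.4998$ by $0.4989$.

A non-adaptive algorithm for $s$ defectives is also an $(s-1)$-cancellative family (Definition~\ref{def::canc}). This connection is not used in~\cite{v2020,lectures}, and it already settles two of the eight cases. F\"uredi~\cite{furedi} proved that 2-cancellative families have rate at most $\log_2(5/4)$, which gives $C_1(3)\ge3.106$. Shangguan and Tamo~\cite{st} extended his count to uniform $(2k-2)$-cancellative families. Applied to each weight separately, their argument gives $C_1(5)\ge5.01$, but it stays below $s$ for $s=4,6,7,8,9,10$.

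On the side of algorithms, the first stages constructed in~\cite{v2019} leave a bounded number of candidates. Their lengths approach $2\log_2t$ for $s=2$ and $3.11\log_2t$ for $s=3$. Thus, by Theorem~\ref{th::3}, for 3 defectives a second stage of bounded size strictly reduces the leading constant.

\subsection{Our approach}

For $s\ge4$ we declare several random elements defective and discard the tests that they make positive. A test with many elements is likely to be discarded, while a test with few elements adds little to the column weights. The count of~\cite{furedi,st} is then applied to the remaining matrix. Deleting the rows of a column is the step behind the recurrence in~\cite{dr}, and averaging over random columns is familiar from the bound of Fredman and Koml\'os~\cite{fk}.

For $s=2,3$ we follow the plan of~\cite{cs} and treat heavy and light columns separately. Heavy columns give outcomes of small entropy. For light columns and $s=2$ we pack the differences of close pairs of columns, in the spirit of Lindstr\"om~\cite{lind}. Many close pairs are found by the Elias--Bassalygo argument~\cite{bass}.

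For the first stage of an optimal algorithm we use the fact that its outcome is almost uniformly distributed. We generate this outcome test by test and steer it to cover one additional random column, without changing its distribution. The outcome then reveals so little about this column that many columns remain indistinguishable, even after one or two defectives are removed. The sequential coupling is modelled on Marton's proof of the blowing-up lemma~\cite{marton}.

\subsection{Outline}

Section~\ref{sec::pre} contains the notation and two entropy estimates. Sections~\ref{sec::2}, \ref{sec::3} and~\ref{sec::s} deal with non-adaptive algorithms for 2, 3 and at least 4 defectives. The first stage of optimal algorithms is studied in Section~\ref{sec::first}. Open questions are listed in Section~\ref{sec::conclusion}. Lemmas~\ref{lem::ent}, \ref{lem::heavy}, \ref{lem::own} and~\ref{lem::lines} are proved in the Appendix.

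\section{Preliminaries}\label{sec::pre}

We write $[t]=\{1,\ldots,t\}$. The symbol $h$ stands for the binary entropy function, and $\Ent$ and $I$ for Shannon entropy and mutual information, all in bits.

A stage with $N$ tests is a binary $N\times t$ matrix $X=\|x_i(u)\|$. Its column $x(u)$ is identified with the set of tests that contain the element $u$, and $|x(u)|$ is the \textit{weight} of this column. The fraction of ones in the $i$th row is denoted by $p_i$. A set $S\subset[t]$ produces the outcome $r(X,S)=\bigcup_{u\in S}x(u)$.

\subsection{Hypergraph framework}

As in~\cite{v2020}, $H(X,s,\y)$ is the hypergraph on $[t]$ whose hyperedges are the $s$-sets with outcome $\y$. The matrix $X$ is \textit{$s$-separable} if each of these hypergraphs has at most one hyperedge. Such matrices are exactly the non-adaptive algorithms.

\begin{definition}\label{def::canc}
A matrix $X$ is \textit{$m$-cancellative} if there are no distinct $u,v\in[t]$ and $A\subset[t]\setminus\{u,v\}$ with $|A|\le m$ and $x(u)\,\triangle\,x(v)\subset r(X,A)$.
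\end{definition}

An $s$-separable matrix with $t>s$ is $(s-1)$-cancellative. Otherwise we could enlarge $A$ to size $s-1$, avoiding $u$ and $v$, and the sets $A\cup\{u\}$ and $A\cup\{v\}$ would have the same outcome. In particular, its columns are distinct and $N\ge\log_2t$.

Call a pair $(R,p)$ with $R>0$ \textit{$s$-admissible} if there is a sequence of $s$-separable matrices, each of constant column weight $w$, such that $N\to\infty$, $(\log_2t)/N\to R$ and $w/N\to p$. Clearly $R\le h(p)$. Any matrix has at least $t/(N+1)$ columns of equal weight. Therefore, if all $s$-admissible pairs satisfy $R\le\rho$, then $N_1(t,s)\ge(1/\rho-o(1))\log_2t$.

\begin{lemma}\label{lem::ent}
Suppose that every hypergraph $H(X,s,\y)$ has at most $L$ hyperedges. Let $a_1,\ldots,a_s$ be independent and uniform in $[t]$, and let $Y$ be the union of their columns. Then
$$
s\log_2t-\log_2L-O(1)\le\Ent(Y)\le\sum_{i=1}^Nh\big((1-p_i)^s\big).
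$$
\end{lemma}

\begin{lemma}\label{lem::heavy}
Let $s\ge2$, and let $\ell$ be the tangent to the function $h(x^s)$ at a point $x_0\in(0,1)$. If $\ell(0)\ge0$, then every $s$-admissible pair satisfies $sR\le\ell(1-p)$.
\end{lemma}

\section{Lower bound for 2 defectives}\label{sec::2}

\begin{theorem}\label{th::2}
$$C_1(2)\ge1/0.4989>2.0044.$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::2}]
Light columns are handled by the following bound.

\begin{lemma}\label{lem::light}
If $(R,p)$ is 2-admissible and $0<\varepsilon<p\le1/2$, then
$$
R\le h(p)-\min\Big\{h(\varepsilon),\ \tfrac12h\big(p-\varepsilon(1-\varepsilon)\big)\Big\}.
$$
\end{lemma}

\begin{proof}
For $g<w$ let $M_g$ be the number of ordered pairs of columns $(A,C)$ with $|A\cap C|=g$. If $M_g>0$, let $\eta_g$ be the entropy of the distribution
$$
\tfrac1N\,(g,\ w-g,\ w-g,\ N-2w+g).
$$

We first bound $M_g$. For $A\ne C$ let $Q(A,C)$ consist of the vectors in $\{-1,0,1\}^N$ that agree with the difference of indicator vectors $A-C$ outside $A\cap C$. These sets are pairwise disjoint.

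Indeed, suppose that $Q(A,C)$ meets $Q(D,B)$. A coordinate in $A\cap C$ or in $D\cap B$ lies in both $A\cup B$ and $C\cup D$. Any other coordinate satisfies $A_i+B_i=C_i+D_i$. Hence $A\cup B=C\cup D$. All weights are equal and $A\ne C$, so $A\ne B$ and $C\ne D$. Separability now gives $(A,C)=(D,B)$.

Consider the product measure on $\{-1,0,1\}^N$ in which each of the symbols $\pm1$ has probability $(w-g)/(N-g)$. If $|A\cap C|=g$, then the measure of $Q(A,C)$ equals $2^{-N(\eta_g-h(g/N))}$. Thus
\begin{equation}\label{eq::pack}
M_g\le2^{N(\eta_g-h(g/N))}.
\end{equation}

Now we find many close pairs. We may assume that $R>h(p)-h(\varepsilon)$. Put $\lambda=(p-\varepsilon)/(1-2\varepsilon)$, $z=\lfloor\lambda N\rfloor$ and $w_1=\lfloor(1-\varepsilon)z\rfloor$. Then $w_2=w-w_1$ equals $\varepsilon(N-z)+o(N)$. For a $z$-set $Z\subset[N]$ let $\mathcal C_Z$ be the set of columns with exactly $w_1$ ones in $Z$, and let $m_Z=|\mathcal C_Z|$. The average of $m_Z$ is
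$$
m=t\,\frac{\binom z{w_1}\binom{N-z}{w_2}}{\binom Nw}=2^{N(R+h(\varepsilon)-h(p)+o(1))},
$$
which is exponentially large.

By the Cauchy--Schwarz inequality, applied inside and outside $Z$, the mean of $|A\cap C|$ over $(A,C)\in\mathcal C_Z^2$ is at least
$$
g_0=\frac{w_1^2}z+\frac{w_2^2}{N-z}=(\gamma+o(1))N,
$$
where $\gamma=p-\varepsilon(1-\varepsilon)$. So at least $m_Z^2/N-m_Z$ ordered pairs of distinct columns from $\mathcal C_Z$ have intersection at least $g_0-1$. Let $T$ count all triples $(Z,A,C)$ of this kind. By convexity,
\begin{equation}\label{eq::lowT}
T\ge\binom Nz\Big(\frac{m^2}N-m\Big)=m^2\,2^{N(h(\lambda)+o(1))}.
\end{equation}

Fix a pair with $|A\cap C|=g$, and group the sets $Z$ with $A,C\in\mathcal C_Z$ by the joint type of $(Z,A,C)$. There are at most $(N+1)^4$ types. Let $i$ be a uniform coordinate. A type contributes at most $2^{N\Ent(Z_i\mid A_i,C_i)}$ sets, and
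\begin{align*}
\Ent(Z_i\mid A_i,C_i)&\le\Ent(Z_i)+\Ent(A_i|Z_i)+\Ent(C_i|Z_i)-\eta_g\\
&=h(\lambda)+2h(\varepsilon)-\eta_g+o(1).
\end{align*}
Multiply by~\eqref{eq::pack} and sum over $g_0-1\le g<w$. In this range $h(g/N)\ge h(\gamma)-o(1)$, because $p\le1/2$. We obtain
$$
T\le2^{N(h(\lambda)+2h(\varepsilon)-h(\gamma)+o(1))}.
$$
Together with~\eqref{eq::lowT} this yields $2R\le2h(p)-h(\gamma)$.
\end{proof}

Let $(R,p)$ be 2-admissible. If $p\le0.1$, then $R\le h(0.1)<0.47$.

If $0.1\le p\le0.313$, take $\varepsilon=0.079$, so that $\gamma=p-0.072759$. The function $h(p)-h(\gamma)/2$ has a non-negative derivative whenever $\gamma\ge p^2/(p^2+(1-p)^2)$. This holds on our interval, since there $\gamma\ge2p^2$. So it suffices to evaluate Lemma~\ref{lem::light} at $p=0.313$. From
\begin{gather*}
h(0.313)<0.89661,\quad h(0.079)>0.39864,\\
h(0.240241)>0.79543
\end{gather*}
we get $R<0.4989$.

If $p\ge0.313$, use Lemma~\ref{lem::heavy} with $x_0=0.687$. Here $\ell(x_0)=0.99773\ldots$ and the slope is $0.22\ldots$, so $\ell(0)>0$ and $R\le\ell(x_0)/2<0.4989$.
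\end{proof}

\section{Lower bound for 3 defectives}\label{sec::3}

\begin{theorem}\label{th::3}
$$C_1(3)\ge3.227.$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::3}]
For an integer $k\ge2$ and $0\le p\le1$ define the concave non-negative function
\begin{equation}\label{eq::fk}
f_k(p)=h\Big(\frac pk\Big)-p\,h\Big(\frac1k\Big)=\int_0^{p/k}\log_2\frac{1-z}{p-z}\,dz.
\end{equation}
The next lemma is essentially due to F\"uredi~\cite{furedi} for $k=2$ and to Shangguan and Tamo~\cite{st} in general. We need it uniformly in $N$ and $w$, so a proof is included in the Appendix.

\begin{lemma}\label{lem::own}
A $(2k-2)$-cancellative matrix with $N$ rows has at most $2k(N+1)2^{Nf_k(w/N)}$ columns of weight $w$. For $N=0$ the exponent is read as $0$.
\end{lemma}

Let $(R,p)$ be 3-admissible. The function $f_2$ increases on $[0,0.4]$. Hence for $p\le0.3$ Lemma~\ref{lem::own} gives
$$
R\le h(0.15)-0.3<0.30985.
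$$
For $p\ge0.3$ use Lemma~\ref{lem::heavy} with $x_0=0.71$. Here $\ell(x_0)=0.9409\ldots$ and the slope is $1.275\ldots$, so $\ell(0)>0$ and $R\le\ell(0.7)/3<0.3095$. Finally, $1/0.30985>3.227$.
\end{proof}

\section{Lower bound for 4 or more defectives}\label{sec::s}

For integers $k\ge2$ and $j\ge1$ put
$$
\rho(k,j)=\max_{0\le p\le1}(1-p)^jf_k(p).
$$

\begin{theorem}\label{th::s}
If $s=2k-1+j$, then $C_1(s)\ge1/\rho(k,j)$. Consequently,
$$C_1(s)\ge1.13\,s\quad\text{for all }s\ge4.$$
\end{theorem}

\begin{remark}
The proof uses only that the matrix is $(s-1)$-cancellative. So the bound remains true if $s-1$ of the defectives are disclosed for free after the tests.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th::s}]
Write $\rho=\rho(k,j)$. The concave function $f_k(p)$ lies below the convex function $\rho(1-p)^{-j}$ and touches it at an interior point. Their common tangent $\alpha+\beta p$ satisfies
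\begin{equation}\label{eq::line}
f_k(p)\le\alpha+\beta p,\qquad(1-p)^j(\alpha+\beta p)\le\rho
\end{equation}
for all $p\in[0,1]$.

Let $X$ be an $(s-1)$-cancellative $N\times t$ matrix. Choose $a_1,\ldots,a_j,u\in[t]$ independently and uniformly, and put $J=\{a_1,\ldots,a_j\}$. Let $N_J$ be the number of rows outside $r(X,J)$, and let $w_J(u)=|x(u)\setminus r(X,J)|$. By~\eqref{eq::line}, the random variable $\xi=\alpha N_J+\beta w_J(u)$ is non-negative, and
\begin{equation}\label{eq::mean}
\E\xi=\sum_{i=1}^N(1-p_i)^j(\alpha+\beta p_i)\le\rho N.
\end{equation}

Fix $J$ and delete the columns of $J$ and the rows of $r(X,J)$. The remaining matrix is $(2k-2)$-cancellative, since a forbidden set $A$ in it would give the forbidden set $A\cup J$ in $X$. Put $T=\log_2t-3\log_2(N+1)$. We apply Lemma~\ref{lem::own} and~\eqref{eq::line} to each of the at most $N+1$ possible weights. It follows that at most $2k(N+1)^22^T$ elements $u\notin J$ have $\xi\le T$. Thus
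$$
\Pr(\xi\le T)\le\frac{2k}{N+1}+\frac jt=o(1).
$$
Now~\eqref{eq::mean} gives $T\le(1+o(1))\rho N$, that is, $\log_2t\le(\rho+o(1))N$. This proves the first claim.

To estimate $\rho(k,j)$, take $q\in(0,1)$. The inequality $h(y)\le-y\log_2q-(1-y)\log_2(1-q)$ shows that $f_k(p)\le a+bp$, where
$$
a=\log_2\frac1{1-q},\qquad b=\frac1k\log_2\frac{1-q}q-h\Big(\frac1k\Big).
$$
If $b>0$, then maximizing $(1-p)^j(a+bp)$ over $p\le1$ gives
\begin{equation}\label{eq::closed}
\rho(k,j)\le\frac{j^j(a+b)^{j+1}}{(j+1)^{j+1}b^j}.
\end{equation}
Table~\ref{tab::par} lists the parameters that produce the values in Table~\ref{tab::main}.

\begin{table}[t]
\caption{Parameters for the bound~\eqref{eq::closed}.}\label{tab::par}
\centering
\begin{tabular}{ccccc|ccccc}
\hline
$s$&$k$&$j$&$1/q$&$\rho\le$&$s$&$k$&$j$&$1/q$&$\rho\le$\\
\hline
4&2&1&8&0.2203&8&3&3&21&0.0914\\
5&2&2&11&0.1727&9&3&4&25&0.0793\\
6&3&1&12&0.1383&10&4&3&28&0.0671\\
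7&3&2&17&0.1092&11&4&4&34&0.0583\\
\hline
\end{tabular}
\end{table}

The integrand in~\eqref{eq::fk} is non-decreasing in $z$. Hence $kf_k\le2f_2$ and $\rho(k,j)\le2\rho(2,j)/k$. For even $s\ge4$ take $j=1$ and $k=s/2$, which gives $C_1(s)\ge4.53\,s/4$. For odd $s\ge5$ take $j=2$ and $k=(s-1)/2$, which gives $C_1(s)\ge5.79(s-1)/4$. Both values exceed $1.13\,s$.
\end{proof}

\section{The first stage of an optimal algorithm}\label{sec::first}

\begin{theorem}\label{th::first}
Fix $s$, and consider an optimal algorithm with any number of stages. Let $X$ be the matrix of its first stage. The following claims hold for all sufficiently large $t$.
\begin{enumerate}
\item If $s\ge11$, then some hypergraph $H(X,s,\y)$ has at least $t^{0.006}$ hyperedges with $s-1$ common vertices.
\item If $s\ge27$, then there are an outcome $\y$ and disjoint sets $A,W\subset[t]$, $|A|=s-2$, $|W|\ge t^{0.004}$, such that $A\cup\{u,v\}$ is a hyperedge of $H(X,s,\y)$ for all distinct $u,v\in W$.
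\end{enumerate}
\end{theorem}

\begin{remark}
By the first claim, for $s\ge11$ at least $0.006\log_2t$ tests must be left for the later stages. The hypergraphs in~\cite{v2020} are sparse in the sense that each subhypergraph has at most $t^{o(1)}$ hyperedges per non-isolated vertex; this follows from Lemmas~4 and~5 there. By the second claim, no optimal algorithm for $s\ge27$ has this property.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th::first}]
Let $Y=(Y_1,\ldots,Y_N)$ be the random outcome from Lemma~\ref{lem::ent}, and put $\omega_i=\Pr(Y_i=1\mid Y_1,\ldots,Y_{i-1})$. For $\pi,\omega\in[0,1]$ define
$$
G(\pi,\omega)=\max_z\ \omega\,h(z/\omega),
$$
where $z$ ranges over $\max(0,\pi+\omega-1)\le z\le\min(\pi,\omega)$, and $G(\pi,0)=0$. These $z$ are the possible probabilities that two bits with means $\pi$ and $\omega$ both equal $1$. The function $G$ is continuous.

\begin{lemma}\label{lem::couple}
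For any matrix $X$ and any $1\le k<s$ there are random variables $\pi_i\in[0,1]$, jointly distributed with $Y$, and sets $A,W\subset[t]$ with the following properties: $\E\pi_i=p_i$, $|A|\le s-k$, all columns of $W$ coincide outside $r(X,A)$, and
$$
\log_2\frac t{|W|}\le\sum_{i=1}^N\E\Big[h(\pi_i)-\Big(1-\frac ks\Big)G(\pi_i,\omega_i)\Big].
$$
\end{lemma}

\begin{proof}
Let $u$ be uniform in $[t]$, and write $U_i=x_i(u)$. We generate bits $Y_i$ and symbols $V_i\in\{0,1,*\}$ one after another, where
$$
V_i=*\ \text{ if }Y_i=1,\qquad V_i=U_i\ \text{ if }Y_i=0.
$$
Suppose that $V_{<i}=(V_1,\ldots,V_{i-1})$ has been generated. It determines $Y_1,\ldots,Y_{i-1}$, and hence the value $\omega_i$ defined above. Put $\pi_i=\Pr(U_i=1\mid V_{<i})$. Take the joint law of two bits with means $\pi_i$ and $\omega_i$ that attains $G(\pi_i,\omega_i)$. Using fresh randomness, draw $Y_i$ from the conditional law of the second bit given that the first one equals $U_i$.

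Then $\Pr(Y_i=1\mid V_{<i})=\omega_i$, so the vector $Y$ has the same distribution as in Lemma~\ref{lem::ent}. Also $\E\pi_i=p_i$ and
\begin{equation}\label{eq::G}
\Ent(U_i\mid V_{<i},V_i)=\E\,G(\pi_i,\omega_i).
\end{equation}
Given $V_{<i}$, the symbol $V_i$ depends on $u$ only through $U_i$. By the chain rule,
\begin{align}
I(u;V)&=\sum_iI(U_i;V_i\mid V_{<i})\notag\\
&=\sum_i\E\big[h(\pi_i)-G(\pi_i,\omega_i)\big].\label{eq::info}
\end{align}

Given $Y$, and independently of $(u,V)$, choose a tuple $a=(a_1,\ldots,a_s)\in[t]^s$ whose columns have union $Y$. Choose a uniform $k$-subset $K\subset[s]$ independently of everything else. Conditioning on $(a,K)$ does not change the law of $u$ given $V$. Put $A=\{a_l:l\notin K\}$ and $D=Y\setminus r(X,A)$.

Each row of $Y$ belongs to some $x(a_l)$, and it can lie in $D$ only if $l\in K$. Hence $\Pr(i\in D\mid V,a)\le k/s$ for every $i$. Let $U_D=(U_i)_{i\in D}$. By subadditivity and~\eqref{eq::G},
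\begin{align*}
\Ent(U_D\mid V,a,K)&\le\sum_i\E\big[\mathbf 1_{i\in D}\,h(\Pr(U_i=1\mid V))\big]\\
&\le\frac ks\sum_i\Ent(U_i\mid V)\\
&\le\frac ks\sum_i\E\,G(\pi_i,\omega_i).
\end{align*}
Adding~\eqref{eq::info}, we see that $I(u;V,a,K,U_D)$ is at most the sum $\Sigma$ in the statement of the lemma. So for some value of $(V,a,K,U_D)$ the set $W$ of possible $u$ has at least $t2^{-\Sigma}$ elements. This value fixes $x(u)$ outside $Y$ and on $D$, that is, everywhere outside $r(X,A)$.
\end{proof}

Put $n=\log_2t$ and $p=1-2^{-1/s}$. Since the algorithm is optimal, $N\le sn+o(n)$, and every hypergraph $H(X,s,\y)$ has at most $2^{sn-N+o(n)}$ hyperedges. Lemma~\ref{lem::ent} gives $\Ent(Y)\ge N-o(n)$. Hence
\begin{equation}\label{eq::flat}
\begin{gathered}
\sum_i\E\big[1-h(\omega_i)\big]=o(n),\\
\sum_i\big[1-h((1-p_i)^s)\big]=o(n).
\end{gathered}
\end{equation}
By continuity and compactness, for every $\delta>0$ there is a constant $c$ such that, for all $\pi,\omega,x\in[0,1]$,
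\begin{align*}
|G(\pi,\omega)-G(\pi,1/2)|&\le\delta+c\,(1-h(\omega)),\\
|x-p|&\le\delta+c\,(1-h((1-x)^s)).
\end{align*}
So~\eqref{eq::flat} implies that $\sum_ip_i=pN+o(n)$, and that replacing every $\omega_i$ by $1/2$ in Lemma~\ref{lem::couple} changes the sum by $o(n)$. Thus
\begin{equation}\label{eq::W}
\log_2|W|\ge n-\sum_i\E F_{k/s}(\pi_i)-o(n),
\end{equation}
where
$$
F_\theta(\pi)=h(\pi)-\frac{1-\theta}2\,h\big(\min(2\pi,\,2-2\pi,\,\tfrac12)\big).
$$

\begin{lemma}\label{lem::lines}
The inequality $F_\theta(\pi)\le\alpha+\beta\pi$ holds on $[0,1]$ if $(\theta,\alpha,\beta)$ is one of the triples
$$
(0,\,0,\,1.272),\quad(\tfrac1{11},\,0.0036,\,1.42),\quad(\tfrac2{27},\,0.0014,\,1.4).
$$
\end{lemma}

Let $(k,s_0)$ be $(1,11)$ or $(2,27)$, and take $\alpha,\beta$ from the triple with $\theta=k/s_0$. Put $\lambda=s_0/s\le1$ and $\beta'=1.272+\lambda(\beta-1.272)$. The function $F_\theta$ is affine in $\theta$, so $F_{k/s}(\pi)\le\lambda\alpha+\beta'\pi$. Therefore the sum in~\eqref{eq::W} is at most $s(\lambda\alpha+\beta'p)n+o(n)$. From $1-e^{-x}\le x/(1+x/2)$ we get
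$$
s(\lambda\alpha+\beta'p)\le s_0\alpha+\frac{1.272+\lambda(\beta-1.272)}{1+\lambda\ln2/(2s_0)}\ln2.
$$
The right-hand side increases with $\lambda$. At $\lambda=1$ it is less than $0.9939$ for $k=1$ and less than $0.99595$ for $k=2$. Hence, for large $t$, we have $|W|\ge t^{0.006}+s$ and $|W|\ge t^{0.004}+s$ respectively.

Enlarge $A$ to size $s-k$ and remove its elements from $W$. The columns of $W$ still coincide outside $r(X,A)$. So all sets $A\cup B$ with $B\subset W$, $|B|=k$, have the same outcome. This proves both claims.
\end{proof}

\section{Conclusion}\label{sec::conclusion}

We have shown that $C_1(s)>s$ for every $s\ge2$. In particular, the five stages in the optimal algorithm for 3 defectives cannot be reduced to one. We have also shown that the first stage of an optimal algorithm cannot always leave $t^{o(1)}$ candidates if $s\ge11$, and cannot always leave a sparse hypergraph if $s\ge27$.

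We do not expect the thresholds 11 and 27 to be sharp. The most interesting remaining case is $s=3$: can $3\log_2t(1+o(1))$ non-adaptive tests always leave only $t^{o(1)}$ candidates? The exact value of $C_1(s)$ is also unknown for every $s\ge2$.

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem::ent}]
The upper bound is subadditivity of entropy, because $\Pr(Y_i=0)=(1-p_i)^s$. For the lower bound write $a=(a_1,\ldots,a_s)$, so that $s\log_2t=\Ent(Y)+\Ent(a\mid Y)$. The tuple $a$ has a repetition with probability at most $s^2/t$. Each outcome comes from at most $s!L$ tuples without repetitions. Conditioning on whether a repetition occurs, we get
$$
\Ent(a\mid Y)\le1+\log_2(s!L)+\frac{s^3\log_2t}t=\log_2L+O(1).
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::heavy}]
Put $\varphi(x)=h(x^s)$ and $y=x^s$. Then
$$
\varphi''(x)\ln2=sx^{s-2}\Big[(s-1)\ln\frac{1-y}y-\frac s{1-y}\Big].
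$$
The bracket decreases from $+\infty$ to $-\infty$. So $\varphi$ is strictly convex on some interval $[0,x_1]$ and concave on $[x_1,1]$. If $x_0\le x_1$, then $\ell(0)<\varphi(0)=0$, contrary to the assumption. Hence $x_0>x_1$ and $\varphi\le\ell$ on $[x_1,1]$. On $[0,x_1]$ this inequality holds at both endpoints, and so it holds throughout by convexity.

Lemma~\ref{lem::ent} with $L=1$ now gives
$$
s\log_2t-O(1)\le\sum_i\ell(1-p_i)=N\ell(1-w/N).
$$
It remains to divide by $N$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::own}]
Call a set $Z\subset[N]$ \textit{rare} if it is contained in at most two columns. A \textit{split} of $u$ is an ordered partition of $x(u)$ into $k$ possibly empty parts. A split is \textit{common} if none of its parts is rare.

Two distinct elements $u,v$ cannot have common splits with the same first part. Indeed, each of the other $2k-2$ parts would lie in the column of some element different from $u$ and $v$. These columns would cover $x(u)\,\triangle\,x(v)$.

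For a rare $Z$ let $\Lambda(Z)$ consist of all $u$ with $Z\subset x(u)$. For any other $Z$ let it consist of all $u$ that have a common split with first part $Z$. Then $|\Lambda(Z)|\le2$ for all $Z$, and every split $(Z_1,\ldots,Z_k)$ of every $u$ has a part with $u\in\Lambda(Z_l)$.

Write $w=z_1+\dots+z_k$ with $z_l\le\lceil w/k\rceil$. For $u$ of weight $w$ take a uniformly random split with these part sizes. Then $\sum_l\Pr(u\in\Lambda(Z_l))\ge1$. Summing over $u$, we find that the number of columns of weight $w$ is at most
$$
2\sum_{l=1}^k\binom N{z_l}\Big/\binom w{z_l}.
$$
A term with $z_l=0$ equals $1$. For $1\le z\le\lceil w/k\rceil$ we have $\binom Nz/\binom wz=\prod_{i=0}^{z-1}\frac{N-i}{w-i}$. The last factor is at most $N$, and the function $\frac{N-y}{w-y}$ is at least $1$ and non-decreasing on $[0,w)$. So the logarithm of the product is at most
$$
\log_2N+\int_0^{w/k}\log_2\frac{N-y}{w-y}\,dy=\log_2N+Nf_k\Big(\frac wN\Big).
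$$
The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::lines}]
Since $F_\theta(\pi)=F_\theta(1-\pi)$, it suffices to consider $\pi\le1/2$. The maximum of $h(\pi)-\beta\pi$ equals $\log_2(1+2^{-\beta})$. So on $[1/4,1/2]$ we have
$$
F_\theta(\pi)-\beta\pi\le\log_2(1+2^{-\beta})-\frac{1-\theta}2.
$$
For the three triples the right-hand side is less than $0$, $0.0036$ and $0.0006$ respectively.

On $(0,1/4)$ we have
$$
F_\theta''(\pi)\ln2=\frac{1-\theta}{\pi(1-2\pi)}-\frac1{\pi(1-\pi)}.
$$
Thus $F_\theta$ is concave on $[0,\pi_1]$ and convex on $[\pi_1,1/4]$, where $\pi_1=\theta/(1+\theta)$. It remains to check the inequality on $[0,\pi_1]$. For $\theta=0$ it is trivial.

For the other two triples we use the tangent at a point $\pi_0\in(0,\pi_1)$. Its value at zero and its slope are
\begin{gather*}
\frac{1-\theta}2\log_2(1-2\pi_0)-\log_2(1-\pi_0),\\
\log_2\frac{1-\pi_0}{\pi_0}-(1-\theta)\log_2\frac{1-2\pi_0}{2\pi_0}.
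\end{gather*}
For $\theta=1/11$ and $\pi_0=1/40$ this gives
$$
F_\theta(\pi)\le0.0029+1.4237\pi\le0.0036+1.42\pi
$$
on $[0,1/12]$. For $\theta=2/27$ and $\pi_0=1/72$ it gives
$$
F_\theta(\pi)\le0.00137+1.40042\pi\le0.0014+1.4\pi
$$
on $[0,2/29]$.
\end{proof}

\end{document}
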